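# A Short Convergence Proof for the Asynchronous Gossip-Based Gradient-Free Method with Lipschitz Convex Objectives

Claude

*Autonomous unpublished manuscript*

This paper revisits Yuan's gossip-based gradient-free method for minimizing a sum of convex functions over a closed convex set on a connected network. We give a short proof that, if the functions are Lipschitz and a minimizer exists, all agents converge almost surely to a common minimizer. One supermartingale yields both agreement and optimality, so no separate consensus analysis is needed. The Lipschitz condition is imposed on the whole space, as the original proof tacitly does, or only within a fixed distance of the constraint set. An example shows that imposing it on an unbounded constraint set alone is not enough.

## 1. Introduction

In multiagent optimization, each node of a network holds one term of a convex objective, and the nodes must minimize the sum through local exchanges. Yuan [1] combined randomized gossip [2] with the Gaussian gradient-free oracle [3] to obtain a method that needs neither subgradients nor coordinated step sizes. The main result there [1, Theorem 5] is the almost sure convergence of all agents to one optimal point.

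Here we prove that theorem by a shorter route. When two agents average their estimates, the sum of their squared distances to any fixed point drops by half their squared separation. The errors caused by disagreement are only a step size times a separation, so this drop absorbs them up to a summable remainder.

*Literature Review.* The proof in [1] follows the analysis of asynchronous (sub)gradient methods by Ram, Nedić, and Veeravalli [4], Nedić [5], and Lee and Nedić [6]. It discards the drop just described. It then needs a second convergence argument for the disagreement, for which it refers to [5]; see also [6, Lemma 4]. Later work on gradient-free methods [7] and on asynchronous primal-dual gossip [8] also treats consensus separately.

The idea of letting the decrease from a random projection absorb an infeasibility error comes from random constraint projection methods [9, 10]. In [6] it is applied to the constraints but not to the gossip step. Srivastava and Nedić [11] retain a negative disagreement term for a different scheme, with diminishing communication weights. We also use the smoothing argument of [3], the normalizing product of Robbins and Siegmund [12], and the countable dense set argument for stochastic quasi-Fejér sequences [13, Proposition 2.3]. Each is carried out in full below.

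The paper makes two contributions. (i) We prove the theorem from a single recursion, with no disagreement lemma, weight matrices, spectral gap, or concentration inequality. The only probabilistic limit theorems we quote are the strong law of large numbers and Doob's theorem that a nonnegative supermartingale converges almost surely to a finite limit. (ii) We clarify the Lipschitz hypothesis. It is worded in [1] as a condition on the constraint set, but the oracle bounds in [1, Lemma 1] use it on the whole space. We prove the theorem in that setting (Theorem 3) and under a weaker condition that covers every bounded constraint set (Corollary 5). The Appendix, which these proofs do not use, shows that the literal wording makes the theorem false.

*Notation and Terminology.* The Euclidean inner product and norm are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$, and $\Pi_{\mathcal X}$ is the projection onto $\mathcal X$. We abbreviate "almost surely" to a.s. The letter $C$ stands for a deterministic constant, independent of the iteration number, whose value may change between occurrences.

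## 2. Problem Formulation

We first fix the problem and then the communication model.

*2.1. Constrained Multiagent Optimization.* The agents $i\in V=\{1,\dots,N\}$, $N\ge2$, seek to solve

$$\min_{x\in\mathcal X} f(x),\qquad f=\sum_{i=1}^N f^i, \tag{1}$$

where $\mathcal X\subseteq\mathbb R^d$ is closed and convex and each $f^i:\mathbb R^d\to\mathbb R$ is convex. The optimal set $\mathcal X^*$ is assumed nonempty, and $f^*$ is the optimal value. Neither $\mathcal X$ nor $\mathcal X^*$ has to be bounded, and no differentiability is assumed.

*2.2. Gossip Algorithm.* The agents are the nodes of a fixed connected undirected graph. At iteration $k$, a uniformly chosen agent contacts a random neighbor, each neighbor having a fixed positive probability. Let $e_k$ be the resulting link. We use only that $e_0,e_1,\dots$ are independent and identically distributed, and that every link has probability at least $p>0$. Put $\pi^i=\mathbb P(i\in e_k)>0$.

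## 3. Gossip-Based Gradient-Free Method

We recall the method of [1]. Fix $\mu>0$ and set

$$\Sigma_k^i=1+\#\{s<k: i\in e_s\},\qquad \sigma_k^i=1/\Sigma_k^i,\qquad \mu_k^i=\mu\sigma_k^i .$$

For an active agent, $\Sigma_k^i$ counts its updates, including the current one. The directions $\nu_k^i$ are standard Gaussian vectors in $\mathbb R^d$. The directions, the links, and the initial configuration are mutually independent.

**Method**

*Initialize:* take arbitrary, possibly random, points $x_0^i\in\mathcal X$.

*Iteration* ($k\ge0$):

(i) The two agents in $e_k$ form $\varphi_k=\frac12\sum_{j\in e_k}x_k^j$, and each $i\in e_k$ sets

$$x_{k+1}^i=\Pi_{\mathcal X}\big[\varphi_k-\sigma_k^i\mathsf G_k^i\big],\qquad \mathsf G_k^i=\frac{f^i(x_k^i+\mu_k^i\nu_k^i)-f^i(x_k^i)}{\mu_k^i}\,\nu_k^i . \tag{2}$$

(ii) Every other agent keeps its estimate.

Let $\mathcal F_k$ be generated by the initial points and all links and directions with index less than $k$, and write $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal F_k]$. Both $x_k^i$ and $\sigma_k^i$ are $\mathcal F_k$-measurable. We need one fact about the oracle, essentially from [3], and one about the step sizes.

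**Lemma 1.** *Let $h$ be convex and $L$-Lipschitz on $\mathbb R^d$, let $\nu$ be standard Gaussian, and let $x,z\in\mathbb R^d$ and $t>0$. Then $\mathsf G=t^{-1}(h(x+t\nu)-h(x))\nu$ satisfies*

$$\mathbb E\|\mathsf G\|^2\le d(d+2)L^2,\qquad \langle\mathbb E\mathsf G,x-z\rangle\ge h(x)-h(z)-2tL\sqrt d .$$

*Proof.* The first bound follows from $\|\mathsf G\|\le L\|\nu\|^2$. The function $h_t(x)=\mathbb E\,h(x+t\nu)$ is convex, and $|h_t-h|\le tL\sqrt d$. Differentiating the density of $x+t\nu$ under the integral sign gives $\nabla h_t(x)=t^{-1}\mathbb E[h(x+t\nu)\nu]=\mathbb E\mathsf G$. The second bound now follows from $\langle\nabla h_t(x),x-z\rangle\ge h_t(x)-h_t(z)$. □

**Lemma 2.** *Almost surely, $\sigma_k^i=O(1/k)$ for each $i$ and $\sum_{k\ge1}\varepsilon_k<\infty$, where*

$$\varepsilon_k=\sum_{i=1}^N\Big((\sigma_k^i)^2+\Big|\pi^i\sigma_k^i-\frac1k\Big|\Big).$$

*Proof.* By the strong law, $k\sigma_k^i\to1/\pi^i$ a.s. This gives the first claim and the summability of the squares. Next,

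$$\Big|\pi^i\sigma_k^i-\frac1k\Big|=k\sigma_k^i\cdot\frac{|\Sigma_k^i-k\pi^i|}{k^2}.$$

Since $\Sigma_k^i-1$ is binomial with mean $k\pi^i$ and variance at most $k$, the last fraction has expectation at most $(1+\sqrt k)/k^2$. Its sum over $k$ therefore has finite expectation and is a.s. finite. □

We can now prove the convergence theorem.

**Theorem 3.** *In the setting of Section 2, suppose that each $f^i$ is $L$-Lipschitz on $\mathbb R^d$. Then, almost surely, the sequences $\{x_k^i\}$, $i\in V$, generated by method (2) all converge to one random point of $\mathcal X^*$.*

*Proof.* Fix $z\in\mathcal X^*$ and put

$$U_k=U_k(z)=\sum_{i=1}^N\|x_k^i-z\|^2,\qquad D_k=\max_{i,j}\|x_k^i-x_k^j\| .$$

*Step 1: the recursion.* Let $\ell_k$ be the distance between the estimates of the two agents in $e_k$ before they average. By the parallelogram law,

$$2\|\varphi_k-z\|^2=\sum_{i\in e_k}\|x_k^i-z\|^2-\tfrac12\ell_k^2 .$$

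Projection onto $\mathcal X$ does not increase the distance to $z$, so

$$U_{k+1}\le U_k-\tfrac12\ell_k^2+\sum_{i\in e_k}\Big((\sigma_k^i)^2\|\mathsf G_k^i\|^2-2\sigma_k^i\langle\mathsf G_k^i,\varphi_k-z\rangle\Big). \tag{3}$$

Any two agents are joined by a path of fewer than $N$ links, so some link joins estimates at distance at least $D_k/N$. Hence $\mathbb E_k[\ell_k^2/2]\ge2cD_k^2$, where $c=p/(4N^2)$.

Both $\varphi_k$ and $x_k^1$ lie within $D_k$ of $x_k^i$. Whichever link is chosen, Lemma 1 therefore gives

$$\langle\mathbb E_k\mathsf G_k^i,\varphi_k-z\rangle\ge f^i(x_k^1)-f^i(z)-C(D_k+\sigma_k^i).$$

Averaging (3) first over the directions and then over the link, we obtain

$$\mathbb E_kU_{k+1}\le U_k-2cD_k^2-2\sum_{i=1}^N\pi^i\sigma_k^i\big(f^i(x_k^1)-f^i(z)\big)+C\sum_{i=1}^N\sigma_k^i(D_k+\sigma_k^i).$$

By the arithmetic-geometric mean inequality, the last term is at most $cD_k^2+C\varepsilon_k$. Replacing every $\pi^i\sigma_k^i$ by $1/k$ costs at most $L\varepsilon_k(1+U_k)$, because $2|f^i(x_k^1)-f^i(z)|\le2L\sqrt{U_k}\le L(1+U_k)$. Thus, for $k\ge1$,

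$$\mathbb E_k[1+U_{k+1}]+r_k\le(1+C\varepsilon_k)(1+U_k),\qquad r_k=cD_k^2+\frac2k\big(f(x_k^1)-f^*\big). \tag{4}$$

Both terms of $r_k$ are nonnegative, since $x_k^1\in\mathcal X$.

*Step 2: the supermartingale.* As $r_k$ and $\varepsilon_k$ are $\mathcal F_k$-measurable, (4) shows that

$$Y_k=\frac{1+U_k+\sum_{s=1}^{k-1}r_s}{\prod_{s=1}^{k-1}(1+C\varepsilon_s)}\ge0$$

satisfies $\mathbb E_kY_{k+1}\le Y_k$. By Doob's theorem, $Y_k$ has a finite limit a.s. (Apply it on each event $\{Y_1\le n\}$, so that no moment assumption on the initial points is needed.) The denominator has a finite limit by Lemma 2, hence so does the numerator. Consequently, a.s., $\sum_k r_k<\infty$ and $U_k(z)$ converges to a finite limit.

*Step 3: the limit.* Let $Z$ be a countable dense subset of $\mathcal X^*$. Almost surely, the conclusions of Step 2 hold for all $z\in Z$; fix such an outcome. The iterates are then bounded. Since $\sum r_k<\infty$ and $\sum1/k=\infty$, we have $D_k\to0$ and $\liminf_k f(x_k^1)=f^*$. So, along some subsequence, all agents converge to a common point $x^*\in\mathcal X^*$. This identifies $\lim_kU_k(z)=N\|x^*-z\|^2$, and therefore

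$$\limsup_{k\to\infty}\|x_k^i-x^*\|\le(1+\sqrt N)\|x^*-z\|\qquad(i\in V,\ z\in Z).$$

Letting $z\to x^*$ within $Z$ completes the proof. □

*Remark 4.* Lipschitz continuity outside $\mathcal X$ enters only through the two bounds of Lemma 1 for $x,z\in\mathcal X$. Up to constants, these follow from the assertions of [1, Lemma 1]. Our proof therefore covers every instance of the problem in [1] for which that lemma is valid. It also covers the choice $\mu_k^i=\mu\sqrt{\sigma_k^i}$ of [1, Remark 6], with $(\sigma_k^i)^{3/2}$ in place of $(\sigma_k^i)^2$ in $\varepsilon_k$.

**Corollary 5.** *Theorem 3 remains true if each $f^i$ is $L$-Lipschitz only on $\mathcal X_\rho=\{x:\operatorname{dist}(x,\mathcal X)\le\rho\}$, for some $\rho>0$. In particular, no Lipschitz assumption is needed when $\mathcal X$ is bounded.*

*Proof.* McShane's extension [14], $\tilde f^i(x)=\inf_{u\in\mathcal X_\rho}\{f^i(u)+L\|x-u\|\}$, is convex and $L$-Lipschitz on $\mathbb R^d$, and it equals $f^i$ on $\mathcal X_\rho$. For each $n\ge1$, run the method with the same random variables, but use $\tilde f^i$ from iteration $n$ on. By the preceding proof, started at time $n$, all these runs a.s. satisfy the conclusion of Theorem 3.

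Almost surely, $\sigma_k^i=O(1/k)$ and $\sum_k\|\nu_k^i\|^2/k^2<\infty$, so $\mu_k^i\nu_k^i\to0$. Hence the original run eventually evaluates the functions only in $\mathcal X_\rho$, and it coincides with one of the modified runs. The last claim holds because a finite convex function on $\mathbb R^d$ is Lipschitz on bounded sets. □

## 4. Conclusion

We have reproved the almost sure convergence of the method of [1] for convex objectives that have a constrained minimizer and are Lipschitz within a fixed distance of the constraint set. Keeping the exact decrease produced by pairwise averaging lets the single recursion (4) deliver boundedness, consensus, and optimality together. That decrease relies on averaging preserving the sum of the estimates. It is natural to ask whether an equally short argument applies to broadcast protocols such as [5], which do not preserve it.

## Appendix: Lipschitz Continuity on $\mathcal X$ Alone Does Not Suffice

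**Proposition 6.** *There is an instance of Section 2, with $N=2$, $d=4$, and both objectives $1$-Lipschitz on $\mathcal X$, in which method (2) with $\mu=1$ and suitable initial points gives $\|x_k^1\|\to\infty$ with probability at least $1/3$.*

*Proof.* Write $x=(a,b,y,w)$. Take $\mathcal X=\{b\ge a^2,\ w=0\}$, $f^2=0$, and

$$f^1(x)=e^{\max\{a^2-b,\,0\}}+g(y,w),\qquad g(y,w)=\sup_{\tau\ge1}\big\{(1-1/\tau)|y|+\tau^6|w|-\tau^7\big\}.$$

The function $g$ is finite, convex, $1$-Lipschitz in $y$, and nondecreasing in $|y|$ and $|w|$. So $f^1$ is convex, $1$-Lipschitz on $\mathcal X$, and minimized at $0$. For $|y|\ge7$ and $w=0$, the supremum is attained at $\tau=(|y|/7)^{1/8}$. Hence

$$g(y,w)-g(y,0)\ge(|y|/7)^{3/4}|w|\qquad(|y|\ge7). \tag{5}$$

Start both agents at $(0,0,R,0)$ with $R$ large, and write $x_k=x_k^1$ and $\nu_k=\nu_k^1$. The method becomes

$$x_{k+1}=\Pi_{\mathcal X}[\varphi_k-H_k\nu_k],\qquad \varphi_{k+1}=\tfrac12(\varphi_k+x_{k+1}),\qquad H_k=f^1\Big(x_k+\frac{\nu_k}{k+1}\Big)-f^1(x_k).$$

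Let $y_k,\bar y_k,\eta_k$ be the third coordinates of $x_k,\varphi_k,\nu_k$. Then $y_{k+1}=\bar y_k-H_k\eta_k$ and $\bar y_{k+1}=\bar y_k-\frac12H_k\eta_k$. Put $m_k=\min\{|y_k|,|\bar y_k|\}$ and $M_k=\max_{s\le k}\|x_s\|$, so that $\|\varphi_k\|\le M_k$ and $m_0=M_0=R$.

*(a) The ratio $M_k/m_k$ grows slowly.* Let $\tilde H_k$ be $H_k$ computed with $\eta_k$ replaced by $0$. Then $|H_k-\tilde H_k|\le|\eta_k|$, and $\eta_k$ is independent of $(\bar y_k,\tilde H_k)$. For real $u,v$ and $0<\delta\le1/2$,

$$\mathbb P\big(|u-v\eta_k|<\delta(|u|+|v|)\big)\le C\delta .$$

Indeed, the event is empty if $v=0$. Otherwise it confines $\eta_k$ to an interval of length $2\delta(1+|u/v|)$ on which the density is at most $C/(1+|u/v|)$.

Let $\delta_k=2^{-k}\delta_0$, with $\delta_0\le1/4$ a small absolute constant. By a union bound, with probability at least $2/3$,

$$\|\nu_k\|\le\delta_k^{-1},\qquad|\bar y_k-\theta\tilde H_k\eta_k|\ge\delta_k(|\bar y_k|+|\tilde H_k|)\qquad\text{for all }k\ge0,\ \theta\in\{\tfrac12,1\}. \tag{6}$$

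If (6) holds and $m_k\ge2\delta_k^{-3}$, then

$$m_{k+1}\ge\delta_k(m_k+|\tilde H_k|)-\delta_k^{-2}\ge\tfrac12\delta_k(m_k+|\tilde H_k|),$$

$$M_{k+1}\le M_k+\delta_k^{-1}|\tilde H_k|+\delta_k^{-2}\le\delta_k^{-1}(M_k+|\tilde H_k|).$$

Since $m_k\le M_k$, it follows that $M_{k+1}/m_{k+1}\le2\delta_k^{-2}M_k/m_k$.

*(b) Two favorable directions square $M_k$.* Let $A_k$ be the event that $\nu_k\in[-2,-1]^4$ and $\nu_{k+1}\in[1,2]^4$. Suppose that $A_k$ occurs and that $M=M_k\ge R$ satisfies $m_k\ge M^{0.99}$ and $k+2\le M^{0.01}$. The following estimates hold once $R$ exceeds an absolute constant. By (5),

$$H_k\ge\frac{(m_k/7)^{3/4}-2}{k+1}\ge M^{0.7}.$$

The first two coordinates $(u,v)$ of $\varphi_k-H_k\nu_k$ satisfy $u\ge H_k-\sqrt M>0$ and $H_k\le v\le M+2H_k<u^2$. Their projection is thus a boundary point $(a,a^2)$ with $(u,v)=(a,a^2)+\lambda(2a,-1)$ for some $\lambda>0$. In particular, $a\ge\sqrt v\ge M^{0.35}$.

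At the next trial point, the exponent in $f^1$ is therefore at least $(2a-2)/(k+2)\ge M^{0.3}$. So $H_{k+1}\ge\exp(M^{0.3})-3\ge2M^2$. Since $H_{k+1}\le|y_{k+2}-\bar y_{k+1}|\le2M_{k+2}$, we get $M_{k+2}\ge M_k^2$.

*(c) Divergence.* The events $A_0,A_2,A_4,\dots$ are independent and have the same positive probability. Let $n_k$ count those that occur and have index at most $k-2$. By the strong law, there are constants $\kappa,B>0$, independent of $R$, such that with probability at least $2/3$,

$$n_k\ge\max\{\kappa k-B,\,0\}\qquad\text{for all }k. \tag{7}$$

Put $K_k=\prod_{s<k}2\delta_s^{-2}$, so that $\log K_k=O(k^2)$. We may then fix $R$ so large that (7) implies $R^{2^{n_k}}\ge\max\{K_k,2\delta_k^{-3}\}^{100}$ for all $k$.

With probability at least $1/3$, both (6) and (7) hold. On this event, induction gives

$$M_k\le K_km_k\qquad\text{and}\qquad M_k\ge R^{2^{n_k}}\qquad\text{for all }k .$$

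Indeed, both hold at $k=0$. At any time $k$ they imply $m_k\ge M_k^{0.99}$ and $M_k^{0.01}\ge2\delta_k^{-3}\ge k+2$, so (a) and (b) apply at that time. Part (a) propagates the first inequality. Part (b) and the monotonicity of $M_k$ propagate the second. Hence $\|x_k\|\ge m_k\ge M_k^{0.99}\to\infty$. □
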